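# A Real-Coded Genetic Algorithm Reaches Approximate KKT Points of Regular Weakly Convex Problems in Polynomially Many Evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dutta, Deb, Tulshyan and Arora proposed the KKT-proximity measure as a termination criterion. They observed that it often falls to zero along runs of a real-coded genetic algorithm that had no convergence proof. We prove a result of this kind for the non-elitist genetic algorithm with binary tournaments, Deb's feasibility rule, midpoint crossover and Gaussian mutation of fixed strength. The objective and the inequality constraints may be non-smooth and non-convex. On a sublevel set of the constraint violation we assume Lipschitz and weakly convex data, a bounded objective and a uniform constraint qualification, with all constants bounded by $M$. Let the population size and the inverse mutation strength be suitable polynomials in the dimension $n$, in $M$ and in $1/\epsilon$. Then, with high probability, the best individual has KKT-proximity measure at most $\epsilon$ within polynomially many generations. The population also spends all but an $\epsilon$-fraction of a polynomially long run near such points. The degrees of the polynomials are absolute constants, but they are very large.

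## 1 Introduction

The Karush-Kuhn-Tucker (KKT) conditions are the usual standard for judging the output of a constrained optimization method. A genetic algorithm has no access to them, since it only compares points. Dutta et al. [8] connected the two by defining modified $\epsilon$-KKT points and the resulting KKT-proximity measure. They tracked the measure along runs of a non-elitist real-coded genetic algorithm using the feasibility rule of Deb [6], and saw it fall to zero on several test problems. They stressed that this behavior had no proof, even for smooth problems. A termination criterion is useful only if the algorithm meets it, so one would like to know whether such an algorithm does, and whether it avoids a cost exponential in the dimension.

In this paper we answer both questions for a textbook algorithm. Each child is the midpoint of two binary tournament winners plus a Gaussian mutation of strength $\sigma$, and the $N$ children replace the old population. There is no elitism, penalty parameter, repair step or step-size control. The problem data are Lipschitz and weakly convex, and they satisfy a boundedness condition and a uniform Mangasarian-Fromovitz type condition. One number $M$ bounds all the constants involved (Section 2.3).

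We show that $N$ and $1/\sigma$ can be chosen polynomial in $nM/\epsilon$ so that, with probability at least $1-\sqrt\sigma$, the best individual of some generation is a modified $\epsilon$-KKT point after polynomially many evaluations. Moreover, all but an $\epsilon$-fraction of the generations of a polynomially long run are clustered around such points (Theorem 4.4). For convex problems the same conclusion holds for the optimality gap. To our knowledge, no polynomial bound for this algorithm was known even for linear programs.

The result has two limitations. The degrees of our polynomials are far too large to guide the choice of parameters. Also, we keep the tournament rule of [6], but not its simulated binary crossover or its coordinate-wise mutation, and we claim nothing about those operators.

The difficulty is that near a corner of the feasible set the ranking is far from linear at every scale, and the winner of a tournament may lie behind the loser along a descent direction. We therefore weight each individual by its expected share in the ancestry of a later generation. This weight is monotone along every direction in which the ranking improves, and Gaussian isoperimetry turns monotonicity into a drift of the weighted mean. A contraction estimate shows that it suffices to look ahead logarithmically many generations, which is why a polynomial population is enough.

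Section 2 describes the problem and the algorithm. Section 3 studies the motion of the population under a general ranking. Section 4 proves the main theorem. Section 5 compares it with earlier work, and Section 6 concludes.

## 2 KKT Conditions and the Genetic Algorithm

### 2.1 Modified $\epsilon$-KKT Points

Consider the problem (P), with locally Lipschitz data on $\mathbb R^n$:

$$\text{Minimize } f(x)\quad\text{subject to}\quad g_i(x)\le 0,\quad i=1,\dots,m .$$

We write $B(x,r)$ for a closed Euclidean ball and $\partial$ for the Clarke subdifferential. We use its sum rule, maximum rule and mean value theorem [4].

**Definition 2.1** ([8]). A feasible point $x$ is a *modified $\epsilon$-KKT point* if there are $\hat x\in B(x,\sqrt\epsilon)$, $\zeta\in\partial f(\hat x)$, $\psi_i\in\partial g_i(\hat x)$ and $u_i\ge0$ with

$$\Big\|\zeta+\sum_i u_i\psi_i\Big\|\le\sqrt\epsilon,\qquad \sum_i u_ig_i(x)\ge-\epsilon .$$

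The *KKT-proximity measure* of $x$ is the infimum of such $\epsilon$.

For non-empty $I\subset\{1,\dots,m\}$ put $g_I=\sum_{i\in I}g_i$, and let $G=\max_I g_I$. The feasible set is $\{G\le0\}$, and $G^+=\sum_i g_i^+$ is the total constraint violation.

### 2.2 The Genetic Algorithm

A *ranking* is a Borel function $F:\mathbb R^n\to\mathbb R$. A tournament between two points is won by the one with the smaller value of $F$, and by the first if there is a tie. *Deb's ranking* is

$$F(x)=\arctan f(x)\ \text{ if } G(x)\le0,\qquad F(x)=2+G(x)\ \text{ if } G(x)>0 .$$

Thus feasible points beat infeasible ones, feasible points are compared by objective value, and infeasible points are compared by violation.

A generation is a list of $N$ points. Given generation $t$, the $N$ members of generation $t+1$ are produced independently as follows.

1. Draw four members of generation $t$ uniformly, with replacement.
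2. Let $Y$ be the winner of the first two and $Y'$ the winner of the last two.
3. The child is $\frac12(Y+Y')+\sigma Z$, where $Z$ is an independent standard Gaussian vector.

### 2.3 Assumptions on the Problem

Let $M\ge2$. A function $\varphi$ is *$M$-weakly convex* if $\varphi+\frac M2\|\cdot\|^2$ is convex. Let $S_0$ be the convex hull of generation $0$, and put

$$v_0=\max_{S_0}G^+,\qquad S=\{x: G(x)\le v_0+1/M\}.$$

* **(A1)** For each $x\in S$, the functions $f$ and $g_I$ are $M$-Lipschitz and $M$-weakly convex on $B(x,1)$. The same then holds for $G$.
* **(A2)** $\operatorname{diam}S_0\le M$, $v_0\le M$, and $|f|\le M$ on $S$.
* **(A3)** If $x\in S$, $G(x)\ge-1/M$ and $\xi\in\partial G(x)$, then $\|\xi\|\ge1/M$.

Suppose that the data are $C^2$, the set $\{G\le1\}$ is compact, $S_0$ is feasible, and the Mangasarian-Fromovitz condition holds at every feasible point. Then compactness gives (A1)–(A3) for some $M$. Infeasible starts are also allowed, and (A3) then excludes stationary points of the violation in $S\cap\{G>0\}$. For convex constraints, (A3) follows from Slater's condition: if $G(y)\le-s<0$ and $S\subset B(y,R)$, it holds whenever $M\ge(R+1)/s$.

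### 2.4 An Example

Minimize $x_1+\dots+x_n$ over $[0,1]^n$, starting with every individual at $(1,0,\dots,0)$. The assumptions hold with $M=O(n)$. Whatever $\sigma$ is, a mutant of this point is feasible with probability at most $2^{1-n}$. A method that keeps the point until a mutant improves on it therefore waits exponentially long. So a polynomial bound cannot come from estimating the probability of improving the best point in one step.

## 3 Motion of the Population

Fix $\epsilon\in(0,1]$, $N\ge2$ and $\sigma\in(0,\frac12)$. From now on we assume

$$N\ge Q^{A},\qquad \sigma\le Q^{-A},\qquad\text{where } Q=\frac{nM}{\epsilon}\log\frac N\sigma . \tag{1}$$

The absolute constant $A$ is chosen last. We call a quantity *polynomial*, and write $Q^{O(1)}$, if it is at most $Q^a$ for an absolute constant $a$ that does not depend on $A$. Any fixed product of polynomial quantities may thus be assumed smaller than $N$ and $\sigma^{-1/2}$. The letter $C$ denotes absolute constants that do not depend on $A$.

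Let $\Phi$ be the standard normal distribution function. We use two standard Gaussian inequalities [11].

* *Concentration.* If $\varphi$ is $1$-Lipschitz, then $\mathbb P(\varphi(Z)-\mathbb E\varphi(Z)\ge t)\le e^{-t^2/2}$ for $t\ge0$.
* *Isoperimetry.* If a Borel set has Gaussian measure $\Phi(\chi)$, its open $t$-neighborhood has measure at least $\Phi(\chi+t)$.

### 3.1 The Spread of a Population

Let $X,X'$ be independent with law $\nu$. The winner of their tournament has law $W\nu$, where

$$W(x)=\mathbb P\big(F(X')>F(x)\big)+\mathbb P\big(F(X')\ge F(x)\big)\in[0,2].$$

If $U_0$ is an independent uniform variable on $[0,1]$, then the randomized rank

$$U=\mathbb P\big(F(X')>F(X)\mid X\big)+U_0\,\mathbb P\big(F(X')=F(X)\mid X\big) \tag{2}$$

is uniform on $[0,1]$, and averaging $2U$ over $U_0$ gives $W(X)$.

Put $\alpha=2^{-21}$ and $\rho=(1-\alpha/2)^{1/2}$. For a random vector $V$ with finite third moment, or for its law, define

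$$a(V)=\sup_\varphi\operatorname{Var}\varphi(V),\qquad b(V)=\sup_\varphi\inf_{c\in\mathbb R}\|\varphi(V)-c\|_{L^3}^2,\qquad s(V)=\Big(a(V)+\frac\alpha8\,b(V)\Big)^{1/2}.$$

The suprema run over real $1$-Lipschitz functions. For scalar $V$, both are attained at the identity.

A tournament can nearly double a variance and crossover halves it, so the variance alone does not contract uniformly. The spread $s$ does.

**Lemma 3.1.** *Let $V$ be defined jointly with a position $X$. Hold two independent tournaments, each between two independent copies of $(X,V)$, and let $V_1,V_2$ be the winners' values of $V$. For every ranking,*

$$s\big(\tfrac12(V_1+V_2)\big)\le\rho\, s(V).$$

**Proof:** Write $(a,b)$, $(a_*,b_*)$ and $(a',b')$ for the quantities attached to $V$, $V_1$ and $\frac12(V_1+V_2)$. We have $\mathbb E\varphi(V_1)=\mathbb E[2U\varphi(V)]$ for every Borel $\varphi\ge0$. Hence $a_*\le2a$ and $b_*^{3/2}\le2b^{3/2}$.

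Also $2U\le2(1-\alpha)+2\alpha\mathbf 1_{\{U>1-\alpha\}}$, and $\|\varphi(V)-\mathbb E\varphi(V)\|_{L^3}^2\le4b$ for $1$-Lipschitz $\varphi$. Hölder's inequality gives

$$a_*\le2(1-\alpha)a+8\alpha^{4/3}b .$$

Fix a $1$-Lipschitz $\varphi$. The function $R(v_1,v_2)=2\varphi(\frac12(v_1+v_2))$ is $1$-Lipschitz in each variable. Conditioning on $V_1$ gives $\operatorname{Var}R(V_1,V_2)\le2a_*$. Hence

$$a'\le(1-\alpha)a+4\alpha^{4/3}b. \tag{3}$$

For a real random variable $Y\in L^3$, let $\kappa(Y)$ be the minimizer of $c\mapsto\mathbb E|Y-c|^3$. It is the root of $\mathbb E[((Y-c)^+)^2]=\mathbb E[((c-Y)^+)^2]$. So $\kappa$ is monotone in $Y$ and commutes with the addition of constants. If $\kappa\ge\mathbb EY$, Jensen's inequality gives

$$(\kappa-\mathbb EY)^2\le\mathbb E[((\kappa-Y)^+)^2]=\mathbb E[((Y-\kappa)^+)^2]\le\operatorname{Var}Y .$$

The other case is symmetric. In particular $\mathbb E(Y-\kappa)^2\le2\operatorname{Var}Y$.

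The function $\kappa_1(v)=\kappa(R(v,V_2))$ is $1$-Lipschitz. Put

$$R_1=\kappa_1(V_1)-\kappa(\kappa_1(V_1)),\qquad R_2=R(V_1,V_2)-\kappa_1(V_1).$$

Then $\mathbb E|R_i|^3\le b_*^{3/2}$ for $i=1,2$, and

$$\mathbb ER_1^2\le2a_*,\qquad |\mathbb E[R_2\mid V_1]|\le\sqrt{a_*},\qquad \mathbb E[R_2^2\mid V_1]\le2a_* .$$

Taylor's formula gives $|R_1+R_2|^3\le|R_1|^3+3R_1|R_1|R_2+3|R_1|R_2^2+|R_2|^3$. Therefore $\mathbb E|R_1+R_2|^3\le2b_*^{3/2}+15a_*^{3/2}$. Dividing by $8$ yields $(b')^{3/2}\le\frac12b^{3/2}+6a^{3/2}$, so $b'\le\frac23b+4a$. Together with (3),

$$a'+\frac\alpha8b'\le\Big(1-\frac\alpha2\Big)a+\Big(32\alpha^{1/3}+\frac23\Big)\frac\alpha8b .$$

Since $32\alpha^{1/3}=\frac14$, the lemma follows. □

We shall apply the lemma to positions and to *markers*. A marker is a label that has no effect on tournaments. A child receives the average of its parents' markers, without mutation.

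**Lemma 3.2.** *There is a polynomial integer $K\ge\sqrt n$ with the following property. Take any ranking and any initial generation of diameter $\Delta\le M$. With probability at least $1-\sigma^2$, every generation $t\le1/\sigma$*

1. *lies within distance $tK\sigma$ of the convex hull of the initial generation;*
2. *has diameter at most $\Delta+K\sigma$, and at most $K\sigma$ if $t\ge K$.*

**Proof:** Put $K_0=\sqrt n+\sqrt{2\log(2N\sigma^{-3})}$, $k=\lceil C\log(N/\sigma)\rceil$ and $K=\lceil1+2kK_0\rceil$. With probability at least $1-\sigma^2/2$, every $Z$ used up to time $1/\sigma$ has norm at most $K_0$. On this event item 1 holds, and generation $t$ has diameter $\Delta_t\le\Delta+2tK_0\sigma\le1/\sigma$. This proves item 2 for $t\le k$.

Consider a scalar marker. Given one generation, the markers of the next are independent samples from the law described in Lemma 3.1. Passing from a law on $\mathbb R$ to the empirical law of a sample does not increase $s^2$ in expectation: use the original centering constants and Jensen's inequality. So the expected value of $s^2$ for the empirical marker law shrinks by the factor $\rho^2$ in each generation.

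Now mark each member of generation $t$ with its position, and apply this to each coordinate. The squared range of $N$ numbers is at most $4N$ times their empirical variance. Hence, given generation $t$, the markers of generation $t+k$ have expected squared diameter at most $8Nn\rho^{2k}\Delta_t^2$. The probability that this diameter exceeds $\sigma$ while $\Delta_t\le1/\sigma$ is at most $8Nn\rho^{2k}\sigma^{-4}\le\sigma^3/2$, if $C$ is large.

On the first event, positions in generation $t+k$ differ from markers by at most $kK_0\sigma$. A union bound over $t$ now gives $\Delta_{t+k}\le\sigma+2kK_0\sigma\le K\sigma$, with the stated probability. □

### 3.2 Reproductive Values

Let $\Gamma\nu$ be the law of a child when the four contestants are drawn independently from $\nu$. Put $\nu_j=\Gamma^j\nu$, and let $W_j$ be the selection weight of $\nu_j$. We write

$$X_{j+1}=\tfrac12(Y_j+Y_j')+\sigma Z,$$

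where $Y_j,Y_j'$ are independent with law $W_j\nu_j$. Thus $X_j$ has law $\nu_j$.

If $\varphi$ is $1$-Lipschitz, so is $v\mapsto\mathbb E\varphi(v+\sigma Z)$. By concentration, $\varphi(v+\sigma Z)$ differs from its mean by at most $C\sigma$ in $L^3$. Mutation therefore increases $s$ by at most $C\sigma$, and iterating Lemma 3.1 gives

$$s(\nu_j)\le\rho^js(\nu)+C\sigma . \tag{4}$$

For $j\le J$ define the *reproductive values* $H_{j,J}$ by $H_{J,J}=1$ and

$$H_{j,J}=W_j\,h_{j,J},\qquad h_{j,J}(x)=\mathbb E\,H_{j+1,J}\big(\tfrac12(x+Y_j')+\sigma Z\big). \tag{5}$$

These functions are bounded and non-negative.

Give an individual at $x$ in generation $j$ the scalar marker $\varphi(x)$, and let $V_l$ be the marker of $X_l$ for $l\ge j$. By (5) and the symmetry between the two parents, $\mathbb E[V_lH_{l,J}(X_l)]$ is the same for all $j\le l\le J$. Hence

$$\mathbb EV_J=\int\varphi\,H_{j,J}\,d\nu_j,\qquad\text{and in particular}\qquad\int H_{j,J}\,d\nu_j=1 . \tag{6}$$

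Moreover, $\mathbb EV_{J+1}-\mathbb EV_J=\mathbb E[(W_J(X_J)-1)(V_J-\mathbb EV_J)]$, which is at most $s(V_J)$ in absolute value. Lemma 3.1 gives

$$\Big|\int\varphi\,(H_{j,J+1}-H_{j,J})\,d\nu_j\Big|\le\rho^{J-j}\,s(\varphi(X_j)). \tag{7}$$

Taking $\varphi$ to be the indicator of a Borel set $E$ and summing over the horizons, we obtain

$$\int_E(H_{j,J}-1)\,d\nu_j\le C\,\nu_j(E)^{1/3}. \tag{8}$$

Finally, put $\bar x_{j,J}(\nu)=\int xH_{j,J}(x)\,d\nu_j(x)$. The same symmetry gives

$$\bar x_{j+1,J}(\nu)-\bar x_{j,J}(\nu)=\sigma\,\mathbb E\big[Z\,H_{j+1,J}(X_{j+1})\big]. \tag{9}$$

So these weighted means move only through fresh mutations.

### 3.3 Drift of an Infinite Population

For a unit vector $w$ and $\theta\in(0,\frac12]$, let $\mathcal K$ be the open convex cone $\{t(w+\theta e):t>0,\ \|e\|<1\}$.

**Lemma 3.3.** *Let $X=V+\sigma Z$, where $V$ is independent of $Z$ and $s(V)\le C_0\sigma$. Let $H\ge0$ be bounded and Borel, with $\mathbb EH(X)=1$ and with $H(y')\ge H(y)$ whenever $y'-y\in\mathcal K$. Then $\mathbb E[\langle w,Z\rangle H(X)]\ge0$.*

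*Suppose in addition that $\mathbb E|H(X)-1|\ge\frac18$, and that $\mathbb E[(H(X)-1)\mathbf 1_E(X)]\le C_0\,\mathbb P(X\in E)^{1/3}$ for all Borel $E$. Then*

$$\mathbb E[\langle w,Z\rangle H(X)]\ge c_0\theta,$$

*where $c_0>0$ depends only on $C_0$.*

**Proof:** Write $H=\int_0^\infty\mathbf 1_{\{H>\ell\}}\,d\ell$ and consider one set $E=\{H>\ell\}$. It satisfies $E+\mathcal K\subset E$. If $E$ is empty or all of $\mathbb R^n$, it contributes zero. Otherwise both $E$ and its complement have interior points, so

$$\chi(v)=\Phi^{-1}\big(\mathbb P(Z\in E_v)\big),\qquad E_v=(E-v)/\sigma,$$

is finite. For $t>0$, the set $E_v-tw$ contains the open $t\theta$-neighborhood of $E_v$. By isoperimetry,

$$\mathbb E\big[\mathbf 1_{E_v}(Z)\,e^{t\langle w,Z\rangle-t^2/2}\big]=\mathbb P(Z+tw\in E_v)\ge\Phi(\chi(v)+t\theta).$$

There is equality at $t=0$. Differentiating there and integrating over $v$ gives

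$$\mathbb E[\langle w,Z\rangle\mathbf 1_E(X)]\ge\theta\,\mathbb E\,\Phi'(\chi(V)). \tag{10}$$

This proves the first claim.

Under the additional assumptions, $\mathbb E(H-1)^+=\mathbb E(1-H)^+\ge\frac1{16}$. Hence $\mathbb P(H>1)\ge(16C_0)^{-3}$ and $\mathbb P(H\le\frac{31}{32})\ge\frac1{32}$. For $\ell\in[\frac{31}{32},1]$, the number $\mathbb E\Phi(\chi(V))=\mathbb P(X\in E)$ is thus bounded away from $0$ and $1$ in terms of $C_0$.

Among sets $E'$ of given Gaussian measure, a half-space maximizes $\mathbb P(Z+y\in E')$, by the Neyman–Pearson lemma. It follows that $\chi$ is $(1/\sigma)$-Lipschitz, so $\operatorname{Var}\chi(V)\le C_0^2$. Chebyshev's inequality and the bounds on $\mathbb E\Phi(\chi(V))$ give $|\mathbb E\chi(V)|\le C_1$, with $C_1$ depending only on $C_0$. A second use of Chebyshev's inequality gives $\mathbb E\Phi'(\chi(V))\ge\frac34\Phi'(C_1+2C_0)$. Now integrate (10) over $\ell\in[\frac{31}{32},1]$. □

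Put $D=\lceil C\log(K/\theta)\rceil\ge2$, with $C$ large. Define the *center* of $\nu$ by

$$\bar x(\nu)=\tfrac12\big(\bar x_{D,2D}(\nu)+\bar x_{D+1,2D}(\nu)\big).$$

**Lemma 3.4.** *Suppose that $F(y')\le F(y)$ whenever $y'-y\in\mathcal K$. Let the support of $\nu$ have diameter at most $2K\sigma$, and let every set $\{F=\ell\}$ have $\nu_{D+1}$-measure at most $\frac12$. Then*

$$\langle w,\bar x(\Gamma\nu)-\bar x(\nu)\rangle\ge4c_1\theta\sigma$$

*for an absolute constant $c_1\in(0,1]$.*

**Proof:** Put $J=2D+1$. Since $\bar x_{j,2D}(\Gamma\nu)=\bar x_{j+1,J}(\nu)$, identity (9) gives

$$\bar x(\Gamma\nu)-\bar x(\nu)=\frac\sigma2\sum_{j=D+1}^{D+2}\mathbb E[Z\,H_{j,J}(X_j)]+\frac12\sum_{j=D}^{D+1}\big(\bar x_{j,J}(\nu)-\bar x_{j,J-1}(\nu)\big). \tag{11}$$

We have $s(\nu)\le4K\sigma$ and $\rho^DK\le1$. By (4), $s(\nu_j)\le C_0\sigma$ for $j\ge D$, where the absolute constant $C_0$ does not depend on the constant in $D$. Lemma 3.1 gives the same bound for the midpoints $\frac12(Y_j+Y_j')$. By (7), the $w$-component of the last term in (11) is at most $C_0\rho^{D-1}\sigma$ in absolute value.

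Each $W_j$ is non-decreasing along $\mathcal K$. By (5) and backward induction, so is each $H_{j,J}$. Lemma 3.3 shows that both terms of the first sum have non-negative $w$-component.

It remains to show that one of them is large. Let $j=D+1$. In (2) we have $\mathbb E|2U-1|=\frac12$, and the assumption on level sets gives $\mathbb E|2U-W_j(X_j)|\le\frac14$. Hence $\int|W_j-1|\,d\nu_j\ge\frac14$. On the other hand, Jensen's inequality gives

$$\int|H_{j,J}-W_j|\,d\nu_j=\mathbb E|h_{j,J}(Y_j)-1|\le\int|H_{j+1,J}-1|\,d\nu_{j+1}.$$

Consequently

$$\int|H_{j,J}-1|\,d\nu_j+\int|H_{j+1,J}-1|\,d\nu_{j+1}\ge\frac14 .$$

One of these integrals is at least $\frac18$. By (8), the second part of Lemma 3.3 applies to the corresponding term, after enlarging $C_0$. The $w$-component of (11) is thus at least $\frac12c_0\theta\sigma-C_0\rho^{D-1}\sigma$. This is at least $\frac14c_0\theta\sigma$ when the constant in $D$ is large. □

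### 3.4 Drift of a Finite Population

**Definition 3.5.** A function $F$ is *$(w,\theta)$-decreasing* on a ball if $F(y')<F(y)$ for all $y,y'$ in the ball with $y'-y\in\mathcal K$.

**Theorem 3.6.** *Assume (1). Let $\theta,r\in(0,\frac12]$ have polynomial inverses, let $w$ be a unit vector, and put $\tau=\lfloor r/(4K\sigma)\rfloor$. Run the algorithm for $\tau$ generations with a ranking $F$, starting from a generation of diameter at most $K\sigma$. Let $x$ and $x'$ be the first members of the initial and final generations. With probability at least $1-Q^{O(1)}\sigma^2$:*

1. *all these generations lie in $B(x,r)$, and the final one has diameter at most $K\sigma$;*
2. *if $F$ is $(w,\theta)$-decreasing on $B(x,r)$, then $\langle w,x'-x\rangle\ge c_1\theta r/(8K)$.*

**Proof:** Call a generation *admissible* if it lies in $B(x,r/2)$ and has diameter at most $2K\sigma$. We have $K\le\tau\le1/\sigma$. By Lemma 3.2, with probability at least $1-\sigma^2$ all the generations are admissible and item 1 holds.

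For item 2 we first extend the ranking. Put

$$\tilde F(y)=\inf\big\{\arctan F(z):\ z\in B(x,r),\ y-z\in\mathcal K\cup\{0\}\big\},\qquad \inf\emptyset=2 .$$

This function equals $\arctan F$ on the ball and is non-increasing along $\mathcal K$ everywhere. It is Borel, because its proper strict sublevel sets have the form $E\cup(E+\mathcal K)$ with $E$ Borel and $E+\mathcal K$ open. With the same random choices, the runs for $F$ and $\tilde F$ coincide on the event of the first paragraph. So we analyze the run for $\tilde F$, and let $\pi_t$ be the empirical law of its generation $t$.

Put $q=4^{2D}$, which is polynomial. A sample from $\Gamma^{2D}\nu$ can be generated on a four-ary tree of tournaments. Its $q$ leaves are independent samples from $\nu$, and it uses fewer than $q$ mutations. Every position or inherited position marker in this tree is a convex combination of the leaves, plus a combination of the mutations $\sigma Z$ with coefficients in $[0,1]$. Using (6) and conditioning on the leaves, we obtain a function $\Xi$, independent of $\nu$, with

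$$\bar x(\nu)=\int\Xi\,d\nu^{\otimes q},\qquad \|\Xi(y_1,\dots,y_q)-y\|\le\sum_{i=1}^q\|y_i-y\|+q\sigma\sqrt n\quad\text{for all } y. \tag{12}$$

Condition on the past up to an admissible generation $t$. The tree description shows that a sample from $\Gamma^{D+1}\pi_t$ has expected distance at most $q\sigma\sqrt n\le r/4$ from $B(x,r/2)$. It therefore lies outside $B(x,r)$ with probability at most $\frac12$. Inside that ball, a level set of $\tilde F$ meets each line parallel to $w$ at most once, so it is Lebesgue null. Since $\Gamma^{D+1}\pi_t$ has a density, Lemma 3.4 applies to $\nu=\pi_t$.

Let $y$ be a member of generation $t$. By (12),

$$\|\bar x(\pi_t)-y\|\le3qK\sigma. \tag{13}$$

The $N$ children are independent with law $\Gamma\pi_t$, and each is within $4K\sigma$ of $y$ in $L^4$. The center $\bar x(\pi_{t+1})$ is the average of $\Xi$ over all $N^q$ tuples of children. By (12), each term of this average is within $5qK\sigma$ of $y$ in $L^4$. Hence the increment $\bar x(\pi_{t+1})-\bar x(\pi_t)$ has conditional $L^4$ norm at most $8qK\sigma$.

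A tuple of distinct children contributes the mean $\bar x(\Gamma\pi_t)$. The other tuples form a fraction at most $q^2/N$ of all tuples. So the increment has conditional mean, in the direction $w$, at least

$$4c_1\theta\sigma-10q^3K\sigma/N\ge3c_1\theta\sigma .$$

Stop at the first inadmissible generation, and let $\mathcal M$ be the sum of the centered increments in the direction $w$ up to time $\tau$. Burkholder's inequality [2] bounds the fourth moment of a martingale by a constant times the second moment of the sum of its squared increments. Thus $\mathbb E\mathcal M^4\le C\tau^2(qK\sigma)^4$, and

$$\mathbb P(\mathcal M<-c_1\theta\sigma\tau)\le C(qK/\theta)^4\tau^{-2}\le Q^{O(1)}\sigma^2 .$$

Outside the two exceptional events, the center advances by at least $2c_1\theta\sigma\tau$ along $w$. Applying (13) at both ends,

$$\langle w,x'-x\rangle\ge2c_1\theta\sigma\tau-6qK\sigma\ge c_1\theta\sigma\tau\ge c_1\theta r/(8K).\qquad\square$$

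## 4 Approximate KKT Points Along the Run

We now assume (A1)–(A3). We show that, at the points the run visits, either Deb's ranking decreases along a cone or all nearby feasible points are modified $\epsilon$-KKT points.

### 4.1 A Merit Function

Put $\beta=2M^3$, $\Lambda=16M^5$ and $\eta=\epsilon/(24M^5)$. For $x\in S$ define

$$L(z,x)=f(z)+\beta\|z-x\|^2+\Lambda\big(G(z)+\beta\|z-x\|^2\big)^+,\qquad \Psi(x)=\min_{z\in B(x,1/2)}L(z,x).$$

The function $L(\cdot,x)$ is strongly convex on this ball. Let $\hat x$ be its minimizer and put $d=\|\hat x-x\|$.

If $\|z-x\|>M/\beta$, the Lipschitz bounds give $L(z,x)>L(x,x)$. Hence $d\le1/(2M^2)$. Since $\beta t^2-Mt\ge-1/(8M)$ for all $t$, we also have

$$f(x)+\Lambda G^+(x)-\frac{1+\Lambda}{8M}\le\Psi(x)\le f(x)+\Lambda G^+(x). \tag{14}$$

Let

$$S'=\Big\{x\in S:\ \Psi(x)\le M+\Lambda\Big(v_0+\frac1{8M}\Big)\Big\}.$$

By (14) and (A2), $|\Psi|$ has a polynomial bound on $S$, and

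$$\Big\{G\le v_0+\frac1{8M}\Big\}\subset S'\subset\Big\{G\le v_0+\frac1{2M}\Big\}. \tag{15}$$

In particular, $B(x,1/(2M^2))\subset S$ for every $x\in S'$.

**Lemma 4.1.** *Let $x\in S'$. Then*

$$f(\hat x)+\beta d^2\le f(x)+\Lambda G^+(x),\qquad G(\hat x)+(\beta-1)d^2\le G^+(x). \tag{16}$$

*If $d\le\eta$, then*

1. *$\hat x$ is feasible, and every feasible point of $B(\hat x,4\eta)$ is a modified $\epsilon$-KKT point;*
2. *some $z\in B(\hat x,\eta)$ satisfies $G(z)\le-\eta/(2M)$.*

**Proof:** The first inequality in (16) follows from $L(\hat x,x)\le L(x,x)$.

The minimizer $\hat x$ is interior to its ball. So there are $u\in[0,\Lambda]$, $\zeta\in\partial f(\hat x)$ and $\xi\in\partial G(\hat x)$ with

$$\zeta+u\xi=2\beta(1+u)(x-\hat x).$$

Here $u>0$ implies $G(\hat x)+\beta d^2\ge0$, and $u<\Lambda$ implies $G(\hat x)+\beta d^2\le0$. If $u>0$, then $G(\hat x)\ge-1/(2M)$, and (A3) gives $u/M\le M+2\beta(1+u)d$.

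Suppose that $d\le1/(8M^4)$. Then $u\le2M^2+1\le3M^2<\Lambda$, so $G(\hat x)+\beta d^2\le0$. If instead $d>1/(8M^4)$, then $L(\hat x,x)\le L(x,x)$ gives

$$G(\hat x)+\beta d^2\le G^+(x)+Md/\Lambda\le G^+(x)+d^2.$$

This proves (16) in both cases.

Now let $d\le\eta$. We are in the first case, so $\hat x$ is feasible and

$$u\le3M^2,\qquad\|\zeta+u\xi\|\le16M^5\eta=\tfrac23\epsilon,\qquad uG(\hat x)=-u\beta d^2\ge-\tfrac12\epsilon . \tag{17}$$

By the maximum and sum rules, $\xi\in\sum_I\lambda_I\sum_{i\in I}\partial g_i(\hat x)$, where the $\lambda_I$ are convex weights on the sets $I$ with $g_I(\hat x)=G(\hat x)$. Put $u_i=u\sum_{I\ni i}\lambda_I$. Subdifferentials are convex, so $u\xi=\sum_iu_i\psi_i$ with $\psi_i\in\partial g_i(\hat x)$. For $y\in B(\hat x,4\eta)$,

$$\sum_iu_ig_i(y)=u\sum_I\lambda_Ig_I(y)\ge uG(\hat x)-4uM\eta\ge-\epsilon .$$

Since $4\eta\le\epsilon\le\sqrt\epsilon$, item 1 follows.

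For item 2, let $z$ minimize $G(z)+\|z-\hat x\|/(2M)$ over $B(\hat x,\eta)$. Then $G(z)\le-\|z-\hat x\|/(2M)$, which suffices if $z$ lies on the boundary. Otherwise $\partial G(z)$ contains a vector of norm at most $1/(2M)$, and (A3) forces $G(z)<-1/M$. □

### 4.2 A Cone of Improving Directions

**Lemma 4.2.** *Let $x\in S$, $\varphi\in\{f,G\}$, $0<\|z-x\|\le\frac12$ and $0<\delta\le1$. Suppose that*

$$\varphi(z)+\tfrac M2\|z-x\|^2\le\varphi(x)-\delta^2 .$$

*If $r\le\delta^2/(6M)$, then $\varphi$ is $(w,\delta^2/(2M))$-decreasing on $B(x,r)$, where $w=(z-x)/\|z-x\|$.*

**Proof:** Let $y\in B(x,r)$ and $\xi\in\partial\varphi(y)$. Weak convexity gives

$$\langle\xi,z-y\rangle\le\varphi(z)-\varphi(y)+\tfrac M2\|z-y\|^2\le-\delta^2+2Mr .$$

Hence $\langle\xi,z-x\rangle\le-\delta^2+3Mr\le-\delta^2/2$, and so $\langle\xi,w\rangle\le-\delta^2$. Since $\|\xi\|\le M$, the vector $\xi$ has negative inner product with every vector of the cone. The mean value theorem completes the proof. □

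**Lemma 4.3.** *Let $x\in S'$, $0<\delta\le d$ and $r\le\delta^2/(\Lambda M)$. Then Deb's ranking is $(w,\delta^2/(2M))$-decreasing on $B(x,r)$, where $w=(\hat x-x)/d$.*

**Proof:** Note that $\beta\ge M/2+3$. If the ball contains a feasible point, then $\Lambda G^+(x)\le\Lambda Mr\le\delta^2$. By (16), Lemma 4.2 applies to $f$ with $z=\hat x$. If the ball contains an infeasible point, then $G^+(x)\le G(x)+\delta^2$, and Lemma 4.2 applies to $G$ in the same way.

Take $y,y'$ in the ball with $y'-y\in\mathcal K$. If $y'$ is infeasible, then $G(y)>G(y')>0$, so $y'$ wins. If only $y'$ is feasible, it wins. If both are feasible, then $f(y')<f(y)$. □

### 4.3 Termination of the Algorithm

Call a generation *$\epsilon$-settled* if it lies in a ball of radius at most $\epsilon$ whose center is feasible and whose feasible points are all modified $\epsilon$-KKT points.

**Theorem 4.4.** *There is an absolute constant $A$ with the following property. Assume (A1)–(A3), and let $\epsilon\in(0,1]$, $N\ge2$ and $\sigma\in(0,\frac12)$ satisfy (1). Run the algorithm of Section 2.2 with Deb's ranking. With probability at least $1-\sqrt\sigma$, both of the following hold.*

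1. *Some generation $t\le Q^A/\sigma$ is $\epsilon$-settled and contains a feasible individual. Its best individual therefore has KKT-proximity measure at most $\epsilon$.*
2. *For every integer $T$ with $Q^A/\sigma\le T\le\sigma^{-2}$, all but at most $\epsilon T$ of the first $T$ generations are $\epsilon$-settled.*

**Proof:** For $\ell>0$ put $\gamma(\ell)=c_1\ell^2/(16MK)$. For $\theta=\ell^2/(2M)$, the advance guaranteed by Theorem 3.6 is $\gamma(\ell)r$. Choose

$$\delta=\frac{\epsilon\eta\gamma(\eta)}{24\Lambda},\qquad r=\delta\gamma(\delta),\qquad\omega=\beta\eta\gamma(\eta)r .$$

These numbers have polynomial inverses. They satisfy $\delta\le\eta/(2M^2)$ and $r\le\delta^2/(\Lambda M)$.

We shall use the following estimate. Suppose that $\|z-x\|\ge\ell\ge\delta$, that $\|x'-x\|\le r$, and that the component of $x'-x$ in the direction $z-x$ is at least $\gamma(\ell)r$. Since $r\le\ell\gamma(\ell)$,

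$$\|z-x'\|^2\le\|z-x\|^2-2\ell\gamma(\ell)r+r^2\le\|z-x\|^2-\ell\gamma(\ell)r. \tag{18}$$

*Step 1: epochs.* By Lemma 3.2, with probability at least $1-\sigma^2$, generation $K$ has diameter at most $K\sigma$ and lies within $K^2\sigma$ of $S_0$. By (15), it then lies in $S'$.

Divide the subsequent run into epochs of $\tau=\lfloor r/(4K\sigma)\rfloor$ generations. We apply Theorem 3.6 to each epoch, conditionally on the past, with the direction specified below. Including the auxiliary epochs of Step 3, at most $Q^{O(1)}/\sigma$ epochs are used. The total probability of a failure is at most $Q^{O(1)}\sigma\le\sqrt\sigma$. We assume from now on that no failure occurs.

*Step 2: descent of the merit function.* Let $x\in S'$ and $x'$ be the first individuals at the beginning and end of an epoch. Since $\|x'-x\|\le r$, we have $x'\in S$ and $\hat x\in B(x',\frac12)$. Hence $\Psi(x')\le L(\hat x,x')$. The right side is an increasing function of $\|\hat x-x'\|^2$, with slope between $\beta$ and $2\beta\Lambda$. There are three cases.

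* If $d\ge\eta$, call the epoch *far*. Lemma 4.3, Theorem 3.6 and (18), with $z=\hat x$ and $\ell=\eta$, give $\Psi(x')\le\Psi(x)-\omega$.
* If $\delta\le d<\eta$, the same argument with $\ell=\delta$ gives $\Psi(x')\le\Psi(x)$.
* If $d<\delta$, then $\|\hat x-x'\|^2\le d^2+3\delta r$. Hence $\Psi(x')\le\Psi(x)+6\beta\Lambda\delta r=\Psi(x)+\epsilon\omega/4$.

In the first two cases $x'\in S'$ because $\Psi$ has not increased. In the third, $\hat x$ is feasible, so $G(x')\le M(\delta+r)\le1/(8M)$, and $x'\in S'$ by (15). The argument therefore continues from epoch to epoch.

Put $j_0=2\sup_S|\Psi|/\omega$, which is polynomial. Summing the three estimates shows that at most $j_0+\epsilon j/4$ of the first $j$ epochs are far. In any other epoch all generations lie in $B(\hat x,4\eta)$, so they are $\epsilon$-settled by Lemma 4.1. Allowing for the first $K$ generations and one incomplete epoch, the number of unsettled generations among the first $T$ is at most

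$$K+(j_0+1)\tau+\epsilon T/4 .$$

This is at most $\epsilon T$ when $T\ge Q^A/\sigma$, which proves item 2.

*Step 3: a feasible individual.* After at most $j_0$ far epochs, an epoch begins with $d<\eta$. Fix its point $\hat x$ and the point $z$ from Lemma 4.1. From this time on, consider an auxiliary run that uses the same random choices and the ranking $G$. Deb's ranking orders infeasible points as $G$ does. So the two runs agree up to and including the first generation that contains a feasible individual.

Suppose that an auxiliary epoch begins with an infeasible first individual $y$ satisfying $\|y-z\|\le2\eta$. The distance bound holds at the start. Then $y\in B(\hat x,3\eta)\subset S$, and the Lipschitz bound gives $\|y-z\|\ge\eta/(2M^2)\ge\delta$. Moreover,

$$G(z)+\tfrac M2\|z-y\|^2\le-\frac\eta{2M}+2M\eta^2\le-\eta^2\le G(y)-\delta^2 .$$

By Lemma 4.2, Theorem 3.6 and (18), the squared distance from the first individual to $z$ falls by at least $r^2$ during the epoch. The first individual is therefore feasible after at most $4\eta^2/r^2$ epochs. Up to that time, all auxiliary generations lie in $B(z,2\eta+r)\subset B(\hat x,4\eta)$.

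Hence the true run has a generation in $B(\hat x,4\eta)$ that contains a feasible individual. This generation is $\epsilon$-settled, and its index is at most $K+(j_0+4\eta^2/r^2)\tau\le Q^A/\sigma$. □

**Remark 1.** Condition (1) holds for $N=1/\sigma=\lceil(4AnM/\epsilon)^{2A}\rceil$. With this choice, item 1 is reached after $O(N^3)$ evaluations of the objective and the constraints. This is polynomial in $n$, $M$ and $1/\epsilon$, and it depends on the number of constraints only through $M$. The cost of computing the KKT-proximity measure itself is not included.

### 4.4 Smooth and Convex Problems

For smooth problems, [8] uses a stricter version of the measure, in which the gradients are taken at the tested point itself.

**Corollary 4.5.** *Under the assumptions of Theorem 4.4, the balls containing the settled generations in its two conclusions can be chosen with the following further properties.*

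1. *If $f$ and the $g_I$ have $M$-Lipschitz gradients on the balls in (A1), then every feasible point of the ball has measure at most $\epsilon$ in the stricter sense.*
2. *If $f$ and the $g_i$ are convex and the feasible set has diameter at most $R$, then $f\le f^*+(R+1)\epsilon$ on the ball, where $f^*$ is the optimal value of (P).*

**Proof:** The balls in the proof are $B(\hat x,4\eta)$, with $\hat x$ satisfying (17). Let $y$ be a point of such a ball.

In the smooth case, moving the gradients from $\hat x$ to $y$ changes $\zeta+\sum_iu_i\psi_i$ by at most $4(1+u)M\eta\le\epsilon/3$. Its norm thus stays at most $\epsilon\le\sqrt\epsilon$.

In the convex case, an optimal point $x^*$ satisfies

$$f^*\ge f(x^*)+uG(x^*)\ge f(\hat x)+uG(\hat x)-\epsilon R\ge f(y)-4M\eta-\tfrac12\epsilon-\epsilon R,$$

and $4M\eta\le\epsilon/2$. □

## 5 Comparison with Earlier Results

**Genetic algorithms.** Classical convergence theorems in continuous spaces, such as Rudolph's [13], rely on elitism and on a positive chance of mutating into the target set. They do not give polynomial dependence on the dimension. Borghi and Pareschi [1] prove convergence to a neighborhood of a global minimizer for a genetic algorithm with crossover and Gaussian mutation. Their theorem concerns the infinite-population model, Boltzmann selection and unconstrained problems. Theorem 4.4 asks only for approximate KKT points, but it treats a finite population, deterministic tournaments and constraints, with polynomial bounds.

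**Other derivative-free methods.** Diouane et al. [7] obtain constrained stationarity for evolution strategies by adding a sufficient decrease test. Recent complexity bounds cover the $(1+1)$ evolution strategy on smooth non-convex functions [17], evolution strategies viewed as stochastic optimization methods [16], and comparison-based methods that estimate normals to sublevel sets [14]. These methods sample around a single current point, so they do not face selection on the accumulated differences within a population.

**Subgradient methods.** Proximal merit functions for weakly convex problems are developed by Davis and Drusvyatskiy [5]. Adding the quadratic term to the constraint as well follows Ma et al. [12], and Huang and Lin [9] use this device for a method that switches between objective and constraint steps. Section 4.1 adapts these ideas. Those methods use subgradients and have much better exponents than ours. Some restriction beyond Lipschitz continuity is unavoidable: Kornowski and Shamir [10] show that getting near a point with a small subgradient can otherwise require exponentially many local queries.

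**Population genetics.** Averaging two parents and adding Gaussian noise is Fisher's infinitesimal model. Calvez et al. [3] analyze it through pedigree trees under quadratic selection. Reproductive value is also Fisher's notion. Identity (9) is a form of the relation between genetic gain and long-term genetic contributions; see Woolliams et al. [15]. What we add is the contraction in Lemma 3.1, the drift bound for an arbitrary cone-monotone ranking, and its transfer to a population of polynomial size.

## 6 Conclusions

Under (A1)–(A3), a genetic algorithm with binary tournaments, Deb's feasibility rule, midpoint crossover and Gaussian mutation meets the KKT-proximity termination criterion with high probability after polynomially many evaluations, for suitable $N$ and $\sigma$. The two relaxations in the definition of a modified $\epsilon$-KKT point match the behavior of the algorithm. Its individuals scatter around kinks and constraint boundaries, while the certificate is attached to a nearby proximal point.

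The large degree of our bounds comes from the weak contraction in Lemma 3.1 combined with the size of the tournament tree. It remains open whether a small population suffices, and whether a similar theorem holds for simulated binary crossover and coordinate-wise mutation.
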